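# Tight Conditional Lower Bounds on the Cost of Variable Selection for Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy coordinate descent (GCD), due to Hsieh and Dhillon, solves least squares non-negative matrix factorization (NMF) by updating the variables that reduce the objective most. For an $n\times n$ matrix and rank $k$, selecting a variable costs $O(k)$ within one factor and $O(kn)$ across both factors. The second cost is the reason GCD alternates between the factors. We show that neither cost can be improved by a polynomial factor, even when amortized over the method's own run. Our bounds assume that Max-SAT needs essentially exhaustive search, which follows from the Strong Exponential Time Hypothesis. For exact greedy selection, both bounds hold after arbitrary polynomial preprocessing of the whole input. Within one factor, the bound also applies to algorithms that only approximate the final result of a phase. For the problem of listing the updates of many rows, the one-factor bound extends to approximately greedy rules with any fixed factor below 4. In contrast, a cyclic update costs $O(k^{\gamma})$ arithmetic operations for any $\gamma>0$ when there are $O(k)$ columns and polynomially many rows suffice for fast matrix multiplication. In that regime, one greedy update costs about as much as a cyclic sweep through a whole row.

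## Categories and Subject Descriptors

F.2.1 [Analysis of Algorithms and Problem Complexity]: Numerical Algorithms and Problems; G.1.6 [Numerical Analysis]: Optimization

## General Terms

Algorithms, Theory

## 1. INTRODUCTION

Non-negative matrix factorization describes a non-negative matrix $V\in\mathbb R^{m\times n}$ by two factors $W\in\mathbb R^{m\times k}$ and $H\in\mathbb R^{k\times n}$. Its least squares form is

$$\min_{W,H\ge0}\ f(W,H)=\tfrac12\|V-WH\|_F^2. \tag{1}$$

Coordinate descent minimizes $f$ over one entry at a time. FastHals [4] visits the entries cyclically, while GCD [10] chooses them by the decrease they offer. Greedy choices can save many updates [10, 14], so the main question is what they cost.

Two estimates in [10] determine the design of GCD. With $H$ fixed, the best variable in a row of $W$ can be tracked in $O(k)$ time per update. Tracking the best variable of $H$ at the same time takes $O(kn)$, because one change in $W$ alters every partial derivative with respect to $H$. GCD therefore works on one factor at a time.

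Both estimates describe an implementation that stores the gradient, and there are reasons to hope for better. Selection resembles nearest neighbor search, for which sublinear data structures have been proposed [6, 12]. Also, all rows of $W$ share the matrix $HH^T$, so their work might be batched by fast matrix multiplication.

The known hardness of maximum inner product search [17, 1, 3] does not settle the matter, since it lets an adversary choose the queries. In coordinate descent, the input fixes the starting point and the algorithm generates everything afterwards. Placing a hard query in each row shows only that one scan per row is needed. A lower bound for *every update* requires a run that keeps producing new hard queries while it descends. To our knowledge, no such bound was known.

In this paper we construct such runs. Table 1 lists the consequences.

**Table 1.** Amortized time per update. The lower bounds assume Hypothesis 1 and hold for every fixed $\gamma>0$. The last line has $m=n$.

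| Selection | Upper bound [10] | Not achievable | Scope |
|---|---|---|---|
| One factor, many rows | $O(k)$ | $O(k^{1-\gamma})$ | Any approximation factor below 4; updates are listed (Theorem 1) |
| One factor, one row | $O(k)$ | $O(k^{1-\gamma})$ | Exact selection; any polynomial preprocessing; only the final result is required (Theorem 2) |
| Both factors | $O(kn)$ | $O((kn)^{1-\gamma})$ | Exact selection; any polynomial preprocessing; updates are listed (Theorem 3) |

Several ingredients come from earlier work. We turn satisfiability into inner products as Williams does [17], and we absorb preprocessing by an uneven split of the variables, as in [2]. Encoding assignments by residues modulo primes goes back to Stockmeyer and Meyer [16]. Making the path of an optimization method solve a hard problem was done for the simplex method in [7, 8]. Our contribution is two mechanisms, a *belt* and a *counter*, that make greedy descent present a new query after only polylogarithmically many updates. This small overhead gives the tight exponents.

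Section 2 builds the belt and proves Theorem 1. Section 3 builds the counter and proves Theorems 2 and 3. Section 4 compares these bounds with other methods, Section 5 treats numerical precision, and Section 6 discusses what remains open.

## 2. LOWER BOUND FOR SELECTION WITHIN ONE FACTOR

### 2.1 Update rule and hardness assumption

Let $R=WH-V$ be the residual. As a function of one variable $x$, the objective is quadratic, with derivative $g$ and second derivative $q$:

- For $x=W_{ir}$, we have $g=\langle R_{i,:},H_{r,:}\rangle$ and $q=\|H_{r,:}\|^2$.
- For $x=H_{rj}$, we have $g=\langle W_{:,r},R_{:,j}\rangle$ and $q=\|W_{:,r}\|^2$.

An *update* adds the step $s$ to $x$ and lowers $f$ by the *gain* $D$, where

$$s=\max(-x,-g/q),\qquad D=-gs-\tfrac12qs^2. \tag{2}$$

If $q=0$, we set $s=D=0$. We call $\sqrt{2D}$ the *score*. It is at most $|g|/\sqrt q$, with equality when the step is not clipped. It is zero when $x=0$ and $g\ge0$.

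A *phase* of GCD fixes $H$ and records the largest initial gain $p^{\rm init}$ in $W$. In each row it repeatedly updates a variable of largest gain, until all gains in the row are below $\epsilon p^{\rm init}$ [10, Section 2.2]. Here $\epsilon\in(0,1)$ is a constant, equal to $0.001$ in [10]. An *$\alpha$-greedy phase* has the same stopping rule, but may update any variable whose gain is at least $1/\alpha$ times the largest gain in its row. Ties may always be broken arbitrarily.

Our lower bounds concern randomized word-RAM algorithms that succeed with probability at least $2/3$. In Max-$w$-SAT we are given $d$ distinct clauses of width at most $w$ on $\nu$ Boolean variables, and an integer $0\le U<d$. A *yes-instance* has an assignment that leaves at most $U$ clauses unsatisfied.

**Hypothesis 1.** *For every $\delta>0$ there is a $w$ such that Max-$w$-SAT cannot be solved in time $O(2^{(1-\delta)\nu})$.*

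Restricting to $U=0$ gives the randomized Strong Exponential Time Hypothesis (SETH) [11], so SETH implies Hypothesis 1. Below, $w$ is fixed, $d=\mathrm{poly}(\nu)$, and $\nu$ is sufficiently large. We may assume that every Boolean variable occurs in a clause.

The *pattern* of a partial assignment is the vector in $\{0,1\}^d$ whose $\ell$th entry is 1 when the assignment makes no literal of clause $\ell$ true. If a full assignment is split into two parts with patterns $a,c$, it leaves $\langle a,c\rangle$ clauses unsatisfied. For three parts, the number is $\sum_\ell a_\ell b_\ell c_\ell$.

We describe an NMF instance by giving $W$, $H$ and the initial residual $R$, and checking that $V=WH-R\ge0$. Unspecified entries of $W,H,R$ are zero. All inputs will be dyadic rationals whose bit length is logarithmic in the dimensions.

### 2.2 Forcing the order of selection

The idea is to arrange variables along a path so that every waiting variable has a derivative of size about 1. Each update raises the derivative of the next variable to about 2, which makes its gain four times as large as the others. Small changes in the steps then write queries into $d$ columns of the residual.

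Fix $\alpha\in[1,4)$ and $\epsilon\in(0,1)$. Choose a constant $\xi\le1/16$, a power of two, with

$$4(1-\xi)^2>\alpha(1+6\xi)^2,\qquad (1-\xi)^2>\epsilon. \tag{3}$$

Let $Z$ be the least power of two that is at least $4(d+1)$. Put $\eta=\xi/(2Z)$ and $M=Z/(\eta\xi)$.

We are given a list $\mathcal C$ of $K$ patterns, each with at least $U+1$ ones. Each row of $W$ also has its own list of $K$ patterns, called its *queries*.

**The matrix $H$.** A row of $W$ has $T=4dMK$ *belt variables*, numbered $1,\dots,T$, and one *detector* for each $c\in\mathcal C$. The belt is divided into $K$ blocks, each with two halves. Each half consists of $M$ consecutive pairs of type 1, then $M$ pairs of type 2, and so on up to type $d$. Write $\ell(j)$ for the type of belt variable $j$.

The columns of $H$ are link columns $0,\dots,T$, private columns $1,\dots,T$, signal columns $1,\dots,d$, and one threshold column.

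- Belt variable $j$ has entry 1 in links $j-1$ and $j$, entry $\xi$ in private column $j$, and entry $\eta$ in signal column $\ell(j)$.
- Detector $c$ has entry $c_\ell$ in signal column $\ell$, and entry 1 in the threshold column.

Every belt variable has second derivative $q=2+\xi^2+\eta^2\in[2,2+\xi]$.

**The intended steps.** Fix a row and assign one of its queries to each block. We define steps $s_1,\dots,s_T$. In the block of query $a$, each pair of type $\ell$ has steps

$$\bigl(1,\,-1-\xi(1-a_\ell)\bigr)\ \text{ in the first half},\qquad \bigl(1,\,-1+\xi(1-a_\ell)\bigr)\ \text{ in the second half}.$$

The steps alternate in sign and have absolute values in $[1-\xi,1+\xi]$. Define

$$z_\ell(\tau)=Z+\eta\sum_{j\le\tau,\ \ell(j)=\ell}s_j .$$

Since $M\eta\xi=Z$, all coordinates of $z$ equal $Z$ between blocks. In the block of $a$,

$$Za_\ell\le z_\ell\le Z+\eta\ \text{ throughout},\qquad z=Za\ \text{ at the midpoint}. \tag{4}$$

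We will also use $\eta(Z+\eta)\le\xi$.

**The initial point.** Belt variables start at $3/\xi^2$, and detectors start at 0. The initial residual is 0 in the links, $Z$ in the signal columns, and $-(U+1)Z$ in the threshold column. In private column $j$ it is

$$-\xi^{-1}\bigl(qs_j+s_{j-1}+\eta z_{\ell(j)}(j-1)\bigr),\qquad s_0=0. \tag{5}$$

This has absolute value at most $3/\xi$, which is the corresponding entry of $WH$. In a signal column, the entry of $WH$ is at least $4M\eta\cdot3/\xi^2\ge Z$. Hence $V\ge0$.

**Lemma 1.** *Consider any row in any $\alpha$-greedy phase. If $\langle a,c\rangle>U$ for all its queries $a$ and all $c\in\mathcal C$, then its first $T$ updates are the belt variables in order. Otherwise, a detector is among its first $T$ updates.*

*Proof.* Suppose that the updates so far are the steps $s_1,\dots,s_\tau$, with $\tau<T$. The signal residual is then $z(\tau)$. Let $g_j(\tau)$ be the derivative of belt variable $j$. By (5),

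$$g_j(j-1)=-qs_j .$$

So variable $\tau+1$ has the unclipped step $s_{\tau+1}$, and $|g_{\tau+1}(\tau)|\ge2(1-\xi)$. Its gain is $qs_{\tau+1}^2/2<2$.

For $j>\tau+1$,

$$g_j(\tau)=-qs_j-s_{j-1}+\eta\bigl(z_{\ell(j)}(\tau)-z_{\ell(j)}(j-1)\bigr).$$

The steps $s_j$ and $s_{j-1}$ have opposite signs, so

$$|g_j(\tau)|\le(2+\xi)(1+\xi)-(1-\xi)+\xi\le1+6\xi .$$

For $j\le\tau$, the derivative was zero just after update $j$. It has since changed only through step $j+1$ and the signal column. Hence $|g_j(\tau)|\le1+2\xi$.

By (3), variable $\tau+1$ is the only belt variable that an $\alpha$-greedy rule may select.

Detector $c$ has derivative $\langle c,z(\tau)\rangle-(U+1)Z$ and second derivative at most $d+1$. Its initial gain is zero because $c$ has at least $U+1$ ones. Therefore $p^{\rm init}=q/2$. The second inequality in (3) shows that the row cannot stop at time $\tau$. By induction, the row follows the belt until it finishes the belt or selects a detector.

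If all inner products exceed $U$, then (4) keeps every detector's derivative non-negative. All detector gains are zero, and the row finishes the belt.

Now suppose that $\langle a,c\rangle\le U$, and that the row reaches the midpoint of the block of $a$ without selecting a detector. Detector $c$ then has derivative at most $-Z$, so its gain is at least $Z^2/(2(d+1))>8$. All belt gains are below 2, and $\alpha<4$. The next selection must be a detector. ∎

### 2.3 Time complexity analysis

A query occupies only $4dM=O(d^3)$ updates, and it is tested against all $K$ detectors. This gives the first lower bound.

**Theorem 1.** *Assume Hypothesis 1. Fix $\alpha\in[1,4)$, $\epsilon,\gamma\in(0,1)$ and $\beta\ge1$. No algorithm lists the variables selected in an $\alpha$-greedy phase in time*

$$O(mk^{2-\gamma}+tk^{1-\gamma}),$$

*where $t$ is the number of updates. This holds for inputs with $m=\lceil k^\beta\rceil$ and $n\le3k$ on which every $\alpha$-greedy phase makes $O(k)$ updates per row.*

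*Proof.* Take a Max-$w$-SAT instance. Let $\mathcal C$ list the patterns of all $K$ assignments to its first $\lceil\nu/(\beta+2)\rceil$ variables. If one of these patterns has at most $U$ ones, answer yes.

Otherwise, use the construction above. It has $k=T+K=K\,\mathrm{poly}(\nu)$ and $n=2T+d+2\le3k$. The remaining Boolean variables have at most $K^{\beta+1}\le mK$ assignments. Distribute their patterns among the $m$ rows, repeating some if necessary. By Lemma 1, the formula is a yes-instance exactly when some row selects a detector among its first $T$ updates.

The initial objective of each row is at most

$$\tfrac12\bigl(9T/\xi^2+dZ^2+(U+1)^2Z^2\bigr)=O(k).$$

Every update gains at least $\epsilon p^{\rm init}/\alpha\ge\epsilon/4$. Thus each row makes $O(k)$ updates.

Writing the input takes $mk\,\mathrm{poly}(\nu)$ time. The assumed algorithm would therefore solve Max-$w$-SAT in time

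$$mk^{2-\gamma}\,\mathrm{poly}(\nu)=2^{(1-\gamma/(\beta+2))\nu}\,\mathrm{poly}(\nu).$$

The saving in the exponent does not depend on $w$, which contradicts Hypothesis 1. ∎

On these inputs, the implementation in [10] takes $O(mk^2)$ time, so the exponent is tight.

## 3. LOWER BOUNDS FOR LONG RUNS AND FOR SELECTION ACROSS BOTH FACTORS

The belt reads its queries from the input. To rule out arbitrary polynomial preprocessing, we need a run that is much longer than its input and generates its own queries.

### 3.1 A counter made of two-variable problems

Coordinate descent on two nearly parallel rows of $H$ zigzags, with slowly decreasing scores. When several such pairs compete, greedy selection interleaves their updates at frequencies determined by their angles. We use these frequencies to enumerate assignments.

**Encoding assignments.** Designate $\nu'\ge1$ Boolean variables as *counter variables*. Put $L=\lceil2\log_2\nu\rceil$, and divide them into $\lceil\nu'/L\rceil$ groups of size at most $L$. Give each group a different prime in $(2^L,2^{L+1})$. Chebyshev's estimates provide enough primes.

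An integer $\tau$, called a *tick*, encodes an assignment: the group with prime $p$ takes its values from the low-order bits of $\tau\bmod p$. Let $a(\tau)$ be the pattern of this assignment, and let $N$ be twice the product of the primes. Then

$$N\le2^{\nu'+o(\nu)}.$$

The product of the primes is odd. By the Chinese remainder theorem, the even ticks $2,4,\dots,N$ therefore encode all counter assignments.

Let $P_\ell$ be the product of the primes of the groups that meet clause $\ell$. It is an odd period of $a_\ell(\cdot)$. It satisfies $P_\ell\le N$ and, since the clause meets at most $w$ groups, $P_\ell\le\mathrm{poly}(\nu)$.

Put

$$\Lambda=2^{2\nu},\qquad \lambda=\Lambda^{-10},\qquad \mu=\Lambda^{-8},\qquad \theta=1+\mu\bigl(U+\tfrac12\bigr).$$

The number $\Lambda$ exceeds $2dN$ and all matrix dimensions used below. The constants in the error terms involving $\Lambda$ are absolute.

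**Oscillators.** An *oscillator* of period $P$ is a pair of variables in one row of $W$, both starting at $3\Lambda^{10}$. Their two rows of $H$ have entry 1 in a common column. Each also has entry $\Lambda^{-5}$ in $P$ private columns. We call these $2P+1$ columns the oscillator's *own columns*. Different oscillators have disjoint own columns.

In Section 3.3 we append identical small entries to the two rows. We therefore allow the Gram matrix of the pair to be

$$\begin{pmatrix}\chi+P\lambda&\chi\\ \chi&\chi+P\lambda\end{pmatrix},\qquad 1\le\chi\le1+\Lambda^{-3}. \tag{6}$$

The *level* $e_o$ of oscillator $o$ is a prescribed initial value plus the sum of all steps taken by its two variables. The initial residual in its common column equals its initial level.

For each clause $\ell$, create the following oscillators of period $P_\ell$.

- One *idle* oscillator has initial level $a_\ell(0)$, and both of its derivatives are zero.
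- For each $\phi=1,\dots,P_\ell$, there are $J_\ell(\phi)$ *active* oscillators with offset $\phi$, where
$$J_\ell(\tau)=2-a_\ell(\tau)-a_\ell(\tau-1)\in\{0,1,2\}.$$
Their initial level is 0. The second variable has derivative zero. The first has a derivative of sign $(-1)^\phi$ and score $1-\lambda\phi+O(\lambda/\Lambda)$.

There are $\mathrm{poly}(\nu)$ oscillators. Write $\ell(o)$ for the clause of $o$, and put

$$y_\ell=\sum_{o:\ \ell(o)=\ell}e_o .$$

In both applications, the non-private columns contribute $\chi e_o$ to each derivative of $o$. We obtain the prescribed derivatives by choosing the initial residual in one private column of each variable. Dyadic residuals with $O(\nu)$ bits and absolute value at most $2\Lambda^5$ suffice. The entries of $WH$ are $3\Lambda^5$ in the private columns and $6\Lambda^{10}$ in the common column, so $V\ge0$ there.

Number the nonzero updates of an active oscillator by $i=0,1,\dots$. We call update $i$ its *firing at tick* $\phi+iP$. Let $t_0$ be the total number of firings at ticks $1,\dots,N$.

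**Lemma 2.** *Suppose that the derivatives of each oscillator change only through its own updates.*

*(a) A firing at tick $\tau\le2N$ has score $1-\lambda\tau+O(\lambda/\Lambda)$. Greedy selection among the oscillators first performs the firings at ticks $1,\dots,N$, in order of their ticks. Moreover, $t_0\le2dN$.*

*(b) Consider the $t_0+1$ states of this run, up to an error of $\ell_1$ norm $O(\Lambda^{-2})$ in $y$. In every state, $y\ge a$ for the pattern $a$ of some counter assignment. For every such pattern $a$, some state has $y=a$.*

*Proof.* An unclipped update makes one derivative of the pair zero. By (6), the next step, taken by the other variable, is $-\rho$ times the previous one, where

$$\rho=\frac{\chi}{\chi+P\lambda}=1-P\lambda\bigl(1+O(\Lambda^{-3})\bigr).$$

For $iP\le2N\le\Lambda$, expansion gives $\rho^i=1-iP\lambda+O(\lambda\Lambda^{-2})$. Multiplying by the first score proves the score formula. The steps have absolute value $1+O(\Lambda^{-3})$, so no variable approaches zero and no step is clipped.

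While the ticks up to $N$ are being executed, every pending firing has tick at most $2N$. The score formula therefore orders the pending firings by tick.

Exactly $J_\ell(\tau)$ oscillators of clause $\ell$ fire at tick $\tau$, because $J_\ell$ has period $P_\ell$. This gives $t_0\le2dN$. Since $P_\ell$ is odd, each of these steps has sign $(-1)^{\phi+1+i}=(-1)^{\tau+1}$.

For (b), replace every step by its sign. The total error is $O(t_0\Lambda^{-3})=O(\Lambda^{-2})$. By induction, the value of $y_\ell$ after tick $\tau$ is

$$a_\ell(\tau)\ \text{ for even }\tau,\qquad 2-a_\ell(\tau)\ \text{ for odd }\tau .$$

During an odd tick $\tau$, the vector $y$ increases from $a(\tau-1)$. During an even tick $\tau$, it decreases to $a(\tau)$. Both claims follow. ∎

In this section, a *detector with pattern $c$* is a variable whose score, during the run of Lemma 2, is

$$1+\mu\bigl(U+\tfrac12-\langle c,y\rangle\bigr)+O(\Lambda^{-11}). \tag{7}$$

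All pending firings have scores in $(1-\mu/8,\,1)$, because $2N\lambda\le\mu/\Lambda$. Lemma 2(b) gives two cases.

- **Quiet.** If $\langle a,c\rangle>U$ for every counter pattern $a$, the detector's score stays below $1-\mu/4$. It loses to every pending firing.
- **Triggered.** If $\langle a,c\rangle\le U$ for some counter pattern $a$, its score exceeds $1+\mu/4$ in some state. It then beats every pending firing.

### 3.2 Selection within one row

We first attach detectors to the common columns of the oscillators. A detector that has been updated will remain large, so the final iterate reveals the answer.

**Theorem 2.** *Assume Hypothesis 1. Fix $\epsilon,\gamma\in(0,1)$ and $\kappa\ge1$. No algorithm computes the final $W$ of a GCD phase, with entrywise error at most $1/3$, in time*

$$O(k^\kappa+tk^{1-\gamma}),$$

*where $t$ is the number of updates in the phase. This holds even for $m=1$ and $n\le2k$.*

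*Proof.* Let $\mathcal C$ list the patterns of all $K$ assignments to $\lceil\nu/(4\kappa)\rceil$ Boolean variables. Let the others be counter variables. Put all oscillators in the single row of $W$, with $\chi=1$. Their rows of $H$ have disjoint supports for different oscillators, so they do not interact.

For each $c\in\mathcal C$, add a variable $x_c$ that starts at zero. Its row of $H$ has entry 1 in a new column, where $V$ equals $\theta$. It also has entry $\mu c_{\ell(o)}$ in the common column of each oscillator $o$. Until one of these variables moves, $x_c$ has derivative $-\theta+\mu\langle c,y\rangle$ and second derivative $1+O(\mu^2\Lambda)$. Hence it satisfies (7).

Add one further variable, starting at zero, whose row of $H$ is a single 1 in a new column. Set the entry $v$ of $V$ in that column so that

$$\sqrt\epsilon\,v=1-\lambda\bigl(N+\tfrac12\bigr)+O(\lambda/\Lambda). \tag{8}$$

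Its score $v$ is about $1/\sqrt\epsilon$, while all other scores are at most $1+o(1)$. So it determines $p^{\rm init}$, is updated first, and has no further effect. The stopping threshold for scores is then (8), which lies between the scores of ticks $N$ and $N+1$.

For a no-instance, every detector is quiet. The phase makes exactly $t_0+1$ updates and ends with all $x_c=0$.

For a yes-instance, some detector is triggered, so the phase must update a detector before it stops. We claim that a detector exceeds $0.9$ after each of its updates. The residual norm never increases, and initially it is $O(\Lambda^{11/2})$. By Cauchy–Schwarz, at every time the derivative of $x_c$ is

$$x_c-\theta+O\bigl(\mu\Lambda^{1/2}\Lambda^{11/2}\bigr)=x_c-\theta+O(\Lambda^{-2}).$$

A derivative is non-negative just after its variable is updated. This proves the claim, so the final $W$ has some $x_c>0.9$.

Run the assumed algorithm for the time allowed when $t=t_0+1$. Answer yes if it runs out of time or reports a detector above $1/2$. Both $k$ and $n$ equal $K+\mathrm{poly}(\nu)$, and $t_0\le2^{\nu+o(\nu)}/K$. Including the construction, the time is

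$$2^{\nu/2+o(\nu)}+O(k^\kappa+t_0k^{1-\gamma})\le2^{(1-\gamma/(4\kappa))\nu+o(\nu)}.$$

This contradicts Hypothesis 1. ∎

The proof does not use the non-negativity constraints, and $HH^T$ is positive definite because every variable has a column to itself. The bound therefore also holds for classical Gauss–Southwell relaxation with the diagonally scaled selection rule of [14] and the same stopping rule.

### 3.3 Selection across both factors

*Fully greedy descent* updates a variable of largest gain among all entries of $W$ and $H$. When $W_{ir}$ changes by $s$, the gradient $W^TR$ changes by

$$s\,(W^{\rm old}_{i,:})^TH_{r,:}+s\,\mathbf e_rR^{\rm new}_{i,:}, \tag{9}$$

where $\mathbf e_r$ is the $r$th unit vector. Updating both gradients and scanning all gains takes $O(k(m+n))$ time, as in [10].

The first term of (9) is an outer product. We use it to test each counter assignment against about $kn$ pairs of partial assignments.

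**Theorem 3.** *Assume Hypothesis 1. Fix $\gamma\in(0,1)$, $\kappa\ge1$ and $\beta\in[0,1)$. No algorithm, given $V,W,H$ and $t$, lists the first $t$ variables selected by fully greedy descent in time*

$$O\bigl(n^\kappa+t(kn)^{1-\gamma}\bigr).$$

*This holds for inputs with $m=n$, $k=n^{\beta+o(1)}$, and only $n^{1+o(1)}$ nonzero entries in $V$.*

*Proof.* Choose disjoint sets of $\lceil\beta\nu/(4\kappa)\rceil$ and $\lceil\nu/(4\kappa)\rceil$ Boolean variables. Let $\mathcal B$ and $\mathcal C$ list the patterns of their assignments. The remaining variables are counter variables.

The instance has the following index sets.

- **Rows:** one for each oscillator $o$, a threshold row, and an anchor row.
- **Columns:** the oscillators' own columns, one for each $c\in\mathcal C$, and an anchor column.
- **Components** (the $k$ inner indices): two for each oscillator, and one for each $b\in\mathcal B$.

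Pad with zero rows and columns to obtain $m=n=2|\mathcal C|$. Then $k=|\mathcal B|+\mathrm{poly}(\nu)=n^{\beta+o(1)}$, and $V$ will have only $\mathrm{poly}(\nu)$ nonzero rows.

Place oscillator $o$ in row $o$ of $W$, using its two components. Add the following entries.

- Each component of $o$ has $H$-entry $\Lambda^{-2}c_{\ell(o)}$ in column $c$, and $W$-entry $\Lambda^{16}$ in the anchor row.
- Component $b$ has $H$-entry 1 in the anchor column, $W$-entry 1 in the threshold row, and $W$-entry $\Lambda^{-6}b_{\ell(o)}$ in row $o$.
- In column $c$, the initial residual is $-\theta$ in the threshold row and $\Lambda^{-2}c_{\ell(o)}e_o$ in row $o$.

Since $(WH)_{oc}=6\Lambda^8c_{\ell(o)}$, we have $V\ge0$. Each oscillator satisfies (6), with $\chi=1+\Lambda^{-4}\sum_{c}c_{\ell(o)}$. Different oscillators lie in different rows, so they do not interact.

Consider any state of the run in Lemma 2. The identity $R_{oc}=\Lambda^{-2}c_{\ell(o)}e_o$ still holds, and $e_o=O(1)$ because the steps of an oscillator alternate in sign and decrease in size. In the own columns of $o$, the residual is confined to row $o$ and is $O(\Lambda^5)$. The anchor row and anchor column have zero residual. We now examine all variables other than the oscillator variables.

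1. *An entry of $W$ in a component $b$.* Its derivative is an anchor-column residual, which is zero.
2. *An entry of $W$ in a component of $o$, outside row $o$.* Only the columns $c$ contribute to its derivative, which is $O(\Lambda\cdot\Lambda^{-2})$. Its second derivative is at least 1, so its score is $O(1/\Lambda)$.
3. *An entry of $H$ in a component of $o$.* Only row $o$ contributes to its derivative, which is $O(\Lambda^{10}\cdot\Lambda^5)$. Its second derivative is at least $\Lambda^{32}$, so its score is $O(1/\Lambda)$.
4. *An entry of $H$ in a component $b$, outside the columns $c$.* Its derivative is $O(\Lambda^{-6}\cdot\Lambda^5)$ and its second derivative is at least 1. Its score is $O(1/\Lambda)$.
5. *The entry $H_{bc}$.* Its second derivative is $1+O(\Lambda^{-11})$, and its derivative is
$$-\theta+\sum_o\Lambda^{-6}b_{\ell(o)}\,\Lambda^{-2}c_{\ell(o)}e_o=-\theta+\mu\sum_\ell y_\ell b_\ell c_\ell .$$

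Thus $H_{bc}$ is a detector with pattern $(b_\ell c_\ell)_\ell$. An active oscillator exists because some clause contains a counter variable. Its pending firing beats every variable of types 1–4.

For a no-instance, all detectors are quiet, and the first $t_0+1$ selections are firings. For a yes-instance, some detector is triggered, so a detector appears among the first $t_0+1$ selections.

Call the assumed algorithm with $t=t_0+1$. We have $t_0kn\le2^{\nu+o(\nu)}$ and $n=\Theta(2^{\nu/(4\kappa)})$. Including the construction, Max-$w$-SAT is decided in time $2^{(1-\gamma/(4\kappa))\nu+o(\nu)}$. This contradicts Hypothesis 1. ∎

With $\beta=0$, the theorem excludes even a cost of $\mathrm{poly}(k)\,n^{1-\gamma}$ per update.

## 4. RELATIONS WITH OTHER METHODS

### 4.1 Methods for least squares NMF

Implementations that maintain the gradient [10, 18] meet the bounds of Theorems 1 and 2. Other methods replace exact selection by nearest neighbor search [6, 12] or by bounds on the derivatives [15], and they can be effective on particular data. Under Hypothesis 1, Theorem 1 shows that no such scheme can save a polynomial factor over GCD while remaining $\alpha$-greedy on all inputs, for any $\alpha<4$.

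Cyclic updates behave differently, because all rows use the same order. This allows the standard recursive blocking used for triangular systems. We need the following result of Lotti and Romani [13]: for every $\gamma>0$ there is an integer $\beta\ge1$ such that an $h^\beta\times h$ matrix and an $h\times h$ matrix can be multiplied in $O(h^{\beta+1+\gamma})$ arithmetic operations.

**Proposition 1.** *For every $\gamma>0$ there is a $\beta$ such that, for $m\ge k^\beta$ and $n\le3k$, a FastHals sweep through $W$ takes $O(mk^{1+\gamma})$ arithmetic operations and comparisons.*

*Proof.* By grouping rows, an $m\times h$ by $h\times h$ product costs $O(mh^{1+\gamma})$ for every $h\le k$. Thus $Q=HH^T$ and $G=WQ-VH^T$ can be formed within the stated bound.

To sweep an interval of $h$ columns, first sweep its left half $I$ recursively, obtaining a matrix $S$ of steps. Add $SQ_{I,I'}$ to the gradient of the right half $I'$. Then sweep $I'$ recursively. A single column is updated by (2) in $O(m)$ operations.

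Each column sees the effect of all earlier steps, so the result is the cyclic sweep. The cost satisfies $C(h)=2C(h/2)+O(mh^{1+\gamma})$, which gives $C(k)=O(mk^{1+\gamma})$. ∎

For these matrix shapes, all $k$ cyclic updates of a row cost $O(k^{1+\gamma})$ together, while a single greedy update cannot cost $O(k^{1-\gamma})$. The comparison is asymptotic, and it concerns the cost of updates rather than the number needed to converge.

### 4.2 Methods for NMF with KL-divergence

For KL-divergence, [10] uses cyclic updates because refreshing the derivatives of a row costs $O(kn)$. This third estimate can be improved when many rows are updated together.

If $WH>0$, the first and second derivatives in $W_{ir}$ are

$$\sum_j\Bigl(1-\frac{V_{ij}}{(WH)_{ij}}\Bigr)H_{rj}\qquad\text{and}\qquad\sum_j\frac{V_{ij}}{(WH)_{ij}^2}H_{rj}^2 .$$

Each family is the product of an $m\times n$ matrix and an $n\times k$ matrix. By Coppersmith [5], a product with dimensions $h,h,h^{1/6}$, in any order, takes $h^{2+o(1)}$ arithmetic operations. For $m,n\ge k^6$, both products therefore cost $mnk^{o(1)}$. A round in which every row selects a variable from these derivatives and takes one Newton step costs $nk^{o(1)}$ per update.

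So a change in many derivatives does not by itself make selection expensive. Theorem 3 shows that, under Hypothesis 1, no comparable batching exists for selection across both least squares factors.

## 5. IMPLEMENTATION ISSUES

The upper bounds in [10] and Section 4 count arithmetic operations, whereas our lower bounds are stated for a word RAM. The hardness does not come from long numbers.

In Theorem 1, all iterates and derivatives along the belt have $O(\log k)$ bits, and the relevant gains differ by constant factors. In Theorems 2 and 3, every comparison of scores used in the proofs has margin at least $\lambda/3$, which is inverse polynomial in the dimensions. Firings within one tick may occur in any order. The proofs therefore remain valid when the selected score is only within $\lambda/10$ of the maximum.

## 6. DISCUSSION AND CONCLUSIONS

Under Hypothesis 1, both least squares selection costs in [10] have the optimal exponent. Neither shared computation across rows nor polynomial preprocessing improves the cost $O(k)$ by a polynomial factor. Exact selection across both factors costs essentially a full scan per update, even for sparse $V$. This gives a worst-case justification for the alternating design of GCD.

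The factor 4 in Theorem 1 is the limit for a belt with nearly equal gains. The following calculation is a constrained analogue of Gao's union bound for projections [9]. Suppose that distinct variables of one row take steps $s_j$, with total decrease $\Delta$. Let $g_j$ and $D_j$ be their *initial* derivatives and gains, and let $q_j$ be their second derivatives. Exact minimization gives $\sum_jq_js_j^2\le2\Delta$. Each half-step is feasible initially, so $-g_js_j\le2D_j+q_js_j^2/4$. By convexity,

$$\Delta\le-\sum_jg_js_j\le2\sum_jD_j+\frac\Delta2,\qquad\text{so}\qquad \Delta\le4\sum_jD_j .$$

On average, the waiting variables must therefore already offer a quarter of their eventual gain. This limits the construction, but it does not supply a faster algorithm.

We leave open the cost of $\alpha$-greedy selection for $\alpha\ge4$. The counter uses ill-conditioned problems and closely spaced scores, so Theorems 2 and 3 do not cover constant-factor approximate selection. Whether such selection across both factors can avoid the $kn$ cost is also open.
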